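# Lower Bounds for Splitting Solvers of the Sparse Support Matrix Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse support matrix machine (SSMM) fits a matrix classifier under an $\ell_1$ penalty and a nuclear norm penalty. Its solver treats the two penalties in separate steps, and no bound on the number of iterations accompanies it. In this paper we prove worst-case lower bounds for all *equivariant splitting methods*. These are deterministic methods that start from the training matrices and in which every step commutes with the symmetries of one of the two norms. The steps may otherwise be arbitrary, and may be tuned to the instance. For $d\times d$ inputs and only two samples, $K$ spectral steps can fail to improve on the zero classifier although the optimum is $d^{1/(6K+6)}/8$ times smaller. For $K\le d/2560$, the relative error can remain of order $\min\{1/K,d/K^3\}$. It follows that the guarantee of accelerated smoothing is optimal in this class up to a constant, and that reaching an exact minimizer takes $\Theta(d)$ spectral steps in the worst case.

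*Keywords:* Support matrix machine; Sparse; Low rank; Operator splitting; Lower bound

## 1. Introduction

Classifiers for images and EEG recordings often keep each sample in matrix form. Zheng et al. [1] proposed the SSMM, which adds an $\ell_1$ norm and a nuclear norm to the hinge loss in order to select features and exploit correlations together. Richard et al. [2] had used the same penalty for matrix estimation. Both works minimize it by the generalized forward-backward (GFB) splitting of Raguet et al. [3].

Every GFB iteration thresholds the entries of one matrix and the singular values of another. Zheng et al. state a convergence theorem without a rate, and estimate the training cost as a multiple of an unspecified iteration number $K$. Each iteration needs a singular value decomposition, so it is natural to ask how small $K$ can be made. One could add momentum, learn the shrinkage functions, or solve a whole single-penalty problem in each step.

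The usual lower bounds of convex optimization do not settle this question. They let an adversary design the functions being split, or a linear map between them. In the SSMM both norms are fixed and known, and the adversary supplies only the data and two weights.

In this paper, we show that two training samples are enough to defeat all of these modifications. We classify a step by the symmetries that it respects, and we count only the spectral steps. Our contributions, all within this class of methods, are as follows.

- We show that no iteration bound is free of the dimension. After $K$ spectral steps the objective can exceed the optimum by a factor $d^{1/(6K+6)}/8$, so every fixed approximation factor needs $\Omega(\log d)$ of them.
- We show that relative error $\varepsilon$ needs $\Omega(\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\})$ spectral steps. In particular, the proximal operator of the SSMM penalty cannot be assembled from $o(d)$ singular value thresholdings and any number of entrywise thresholdings.
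- We determine two complexities up to constants: the error after $K$ spectral steps, measured against the size of a minimizer, and the number of spectral steps needed for an exact minimizer.

## 2. Notations

Matrices are real and of size $d\times d$ unless stated otherwise. We write $\langle X,W\rangle=\operatorname{tr}(X^TW)$. The entrywise $\ell_1$ norm, the nuclear norm and the Frobenius norm are $\|\cdot\|_1$, $\|\cdot\|_*$ and $\|\cdot\|_F$. For weights $\gamma,\tau>0$, put
$$f(W)=\gamma\|W\|_1+\tau\|W\|_*.$$

Let $\mathcal G=\mathbb F_2^k$ and $N=|\mathcal G|$. For $g:\mathcal G\to\mathbb R$, define
$$\hat g(\xi)=\sum_{s}g(s)(-1)^{s\cdot\xi},\qquad \|g\|_A=\frac1N\sum_\xi|\hat g(\xi)|.$$
The indicator of a nonempty affine subspace has $\|\cdot\|_A=1$. The empty set is also counted as affine.

An *entry symmetry* permutes the $d^2$ entries of a matrix and changes some of their signs. A *spectral symmetry* is a map $M\mapsto UMV^T$ with $U,V$ orthogonal. These preserve $\|\cdot\|_1$ and $\|\cdot\|_*$ respectively.

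**Definition 1.** Let $\Phi$ map lists of matrices to lists of matrices. It is an *entrywise step* if it commutes with every entry symmetry, applied to all members of a list at once. It is a *spectral step* if it commutes in this way with every spectral symmetry.

## 3. Problem formulation and related works

For samples $(X_i,y_i)$ with $y_i=\pm1$, the SSMM minimizes
$$F(W,b)=f(W)+\sum_{i=1}^n\{1-y_i(\langle X_i,W\rangle+b)\}_+ . \tag{1}$$
We denote its minimum by $F^*$.

**Definition 2.** Start from the list $(X_1,\dots,X_n)$, and repeatedly append the output of an entrywise or spectral step applied to the current list. A matrix is *$K$-reachable* if it can be obtained in finitely many steps, at most $K$ of which are spectral. The steps may be chosen with full knowledge of the instance.

The following operations are covered.

- Linear combinations are steps of both kinds. Their coefficients are arbitrary, so loss gradients, momentum and line searches are free.
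- Applying one odd function to the tuple of entries at every position is an entrywise step. This includes soft, hard and reweighted thresholding.
- Applying a function that vanishes at zero to the singular values is a spectral step, and so is forming a product $AB^TC$.
- Exactly minimizing the loss, plus one of the two norms, plus a quadratic proximal term is a single step.

Hence the $K$-th iterate of Algorithm 1 in [1] is $K$-reachable for all parameter choices. The same holds for ADMM and primal-dual variants started at zero with one spectral step per iteration. It also holds for unrolled networks with learned scalar coefficients and learned odd shrinkage functions. Random starts, position-dependent parameters and interior point steps are not covered.

Our proofs follow the classical plan of confining the iterates to a slowly growing subspace [4]. Arjevani and Shamir [5] applied it to communication rounds between machines. Woodworth and Srebro [6] obtained $\Omega(1/\varepsilon)$ bounds with proximal oracles, and Ouyang and Xu [7] treated bilinear saddle problems. Davis and Yin [8] gave slow examples for particular splitting schemes. All of these works construct the functions or their coupling. Yu [9] gave conditions under which the proximal operator of a sum is a composition of two proximal operators. For the present penalty, Oymak et al. [10] studied sample complexity and Drusvyatskiy et al. [11] studied the faces of its unit ball. We know of no earlier iteration lower bound for this fixed pair of norms over a class of methods.

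The closest ideas come from symmetry reduction. Permenter and Parrilo [12] reduce a semidefinite program by growing a subspace until it is closed under several operations. Lichter et al. [13] showed that alternating between matrix algebra generation and color refinement of a graph stabilizes in linearly many rounds. Their matching examples build on Fürer [14] and Cai et al. [15]. We borrow the counting argument of [13] for Theorem 4, and the chain in Section 5.3 is inspired by those examples. Slow stabilization alone, however, implies no gap in an objective value. The equations in Section 5.2 resemble pointer chasing [16], and alternating row and column operations on subsets of $\mathcal G\times\mathcal G$ appear in [17].

## 4. The lower bounds

All proofs are given in the supplementary material.

### 4.1. Approximation factor

The first result shows that a method can make no progress at all.

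**Theorem 1.** *Let $K\ge1$ and $\Lambda=\frac18d^{1/(6K+6)}\ge1$. There are two training samples of size $d\times d$ and weights $\gamma,\tau>0$ such that $F^*\le2/\Lambda$, while*
$$F(W,b)\ge F(0,0)=2$$
*for every $K$-reachable $W$ and every $b$.*

The good classifier in this example is of the kind the SSMM is meant to find. Up to a permutation and zero padding, it is block diagonal with $N$ constant blocks of size $N\times N$, where $N\le\sqrt d$.

### 4.2. Relative accuracy

**Theorem 2.** *Let $1\le K\le d/2560$. There are two training samples of size $d\times d$ and weights $\gamma,\tau>0$ such that $F^*>0$ and*
$$F(W,b)\ge\Big(1+10^{-7}\min\Big\{\frac1K,\frac d{K^3}\Big\}\Big)F^*$$
*for every $K$-reachable $W$ and every $b$.*

**Corollary 1.** *For $1\le K\le d/2560$, there are weights and a matrix $X$ such that*
$$\operatorname{prox}_f(X)=\arg\min_W\ \tfrac12\|W-X\|_F^2+f(W)$$
*is not $K$-reachable from $X$.*

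### 4.3. Matching upper bounds

Part (a) below is the standard combination of smoothing [18] and acceleration [19]. Part (b) is the new statement.

**Theorem 3.** *Let $K\ge1$.*

*(a) For every instance and every minimizer $(W^*,b^*)$, some $K$-reachable $W$ and some $b$ satisfy*
$$F(W,b)-F^*\le\frac{2\tau\sqrt d\,\|W^*\|_F}{K+1}\le\frac{2\sqrt d}{K+1}F^*.$$

*(b) There is a two-sample instance with $d=O(K^2)$ and a minimizer with $W^*\neq0$ such that every $K$-reachable $W$ and every $b$ satisfy*
$$F(W,b)-F^*\ge\frac{\tau\sqrt d\,\|W^*\|_F}{34(K+1)}.$$

**Theorem 4.** *Every instance of (1) has a minimizer whose matrix is $4d$-reachable.*

Theorem 4 is an existence statement and does not give an efficient algorithm. It shows that the range of $K$ in Theorem 2 is optimal up to a constant.

### 4.4. Remarks on the bounds

Table 1 collects the consequences for large $d$ and small $\varepsilon$.

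**Table 1.** Worst-case number of spectral steps.

| Target | Necessary | Sufficient |
|---|---|---|
| $F\le2F^*$ | $\Omega(\log d)$ | $O(\sqrt d)$ |
| $F\le(1+\varepsilon)F^*$ | $\Omega(\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\})$ | $O(\min\{\sqrt d/\varepsilon,d\})$ |
| $F-F^*\le\varepsilon\tau\sqrt d\,\lVert W^*\rVert_F$, over all $d$ | $\Omega(1/\varepsilon)$ | $O(1/\varepsilon)$ |
| $F=F^*$ | $\Omega(d)$ | $4d$ |

The solver in [1] replaces the hinge loss by a smoothed loss $h_\alpha$. The ratios in Theorems 1 and 2 hold for that objective as well, up to a factor arbitrarily close to one (Section S.1).

## 5. Hard instances

### 5.1. Common settings

We use a partial Fourier transform, a finite analogue of the Zak transform. For $s,t\in\mathcal G$, let $T_s$ be the permutation matrix of translation by $s$ on $\mathcal G$. Let $P_t$ be the orthogonal projector onto the vector $\chi_t=((-1)^{t\cdot\eta})_{\eta\in\mathcal G}$. To an array $M:\mathcal G\times\mathcal G\to\mathbb R$ we attach the $N^2\times N^2$ matrix
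$$[M]=\sum_{s,t}M(s,t)\,T_s\otimes P_t .$$
The *atoms* $T_s\otimes P_t$ are orthogonal, and each has squared Frobenius norm $N$. We always take
$$\gamma=1/N^2,\qquad \tau=1/N.$$

For $\mathcal B\subseteq\mathcal G\times\mathcal G$, let $V(\mathcal B)$ be the span of the atoms indexed by $\mathcal B$. A *row* of an array or set is obtained by fixing $s$, and a *column* by fixing $t$. We will see that an entrywise step can enlarge each row of the support only to its affine hull. A spectral step can do the same only to each column.

### 5.2. A chain of equations

Let $q$ be a power of two and $r=2K+1$. Take blocks $z_j=(u_j,v_j,w_j)\in\mathbb F_q^3$ for $0\le j\le r$, and set
$$s=(z_1,z_3,\dots,z_r),\qquad t=(z_0,z_2,\dots,z_{r-1}).$$
Thus $\mathcal G$ is the additive group of $\mathbb F_q^{3K+3}$, and $N=q^{3K+3}$. Consider the equations
$$u_{j-1}=u_jv_j+w_j,\qquad 1\le j\le r. \tag{2}$$
Let $\mathcal B_j$ be the set of pairs $(s,t)$ that satisfy the first $j$ equations, and let $\rho_j=q^j\mathbf 1_{\mathcal B_j}$. The instance for Theorem 1 is
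$$X=\frac{q-1}{N^2}[\rho_r]. \tag{3}$$
Each equation is made linear by the next one, so a step can release only the last remaining equation.

### 5.3. A chain of blocks

Let $\ell\ge2$ be even. Form a tree from a path $p_0,\dots,p_\ell$ by attaching two leaves to each inner vertex. The tree is bipartite. We call the vertices on the side of $p_0$ columns, and the others rows.

Choose $m$ with $\ell+1\le2^m\le2\ell$, and let $\mathcal G=\mathbb F_2^m\times\mathbb F_2^2$, so that $N\le8\ell$. Choose distinct $g_0,\dots,g_\ell\in\mathbb F_2^m$, and nonzero $\omega_i\in\mathbb F_2^2$ with $\omega_i\ne\omega_{i+2}$. Give $p_i$ the label $(g_i,0)$, and give its attached leaves the labels $(g_{i-1},\omega_i)$ and $(g_{i+1},\omega_i)$. All labels are distinct, and the four neighbors of an inner vertex form an affine plane. An edge between row $s$ and column $t$ stands for the atom $T_s\otimes P_t$.

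Now place $B\ge1$ copies of these atoms in the diagonal blocks of a $B\times B$ block matrix. For $\beta<B$, we join copies $\beta$ and $\beta+1$. Take the atom of the edge $p_{\ell-1}p_\ell$ if $\beta$ is odd, and that of $p_0p_1$ if $\beta$ is even. Placing it in block $(\beta,\beta+1)$ or in block $(\beta+1,\beta)$ gives two new atoms. Together with its copies in the two diagonal blocks, they form a *joint*.

We group the atoms into *cells* in two ways.

- The *entry cells* are the sets of edges at a row vertex of one copy, and each off-diagonal atom by itself.
- The *spectral cells* are the joints, and the sets of edges at a column vertex of one copy, omitting the end vertices absorbed into joints.

Each atom lies in exactly one cell of each kind. The path atoms of all copies form a single chain $e_0,\dots,e_L$, where $L=B\ell-1$ is odd. The atoms $e_{i-1}$ and $e_i$ share a cell $C_i$, which is an entry cell for odd $i$ and a spectral cell for even $i$. Each $C_i$ contains two further *side atoms*. Exactly $B-1$ of the $C_i$ are joints, and we call the others *planes*. The remaining $2L+2$ cells are singletons, holding $e_0$, $e_L$ and the side atoms.

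The instance for Theorem 2 is a combination of $e_0$, $e_L$ and the side atoms. Its coefficients are given in Section S.3.

## 6. Conclusion

We have bounded how far the SSMM solver can be improved while its steps respect the symmetries of one penalty at a time. No such method has a dimension-free approximation guarantee. None improves the guarantee of accelerated smoothing by more than a constant in the worst case, and exact minimization takes $\Theta(d)$ spectral steps.

The instances are highly symmetric and the constants are not optimized, so the results do not conflict with the few hundred iterations reported in [1]. Two questions remain open. The number of spectral steps needed for a constant approximation factor is located only between $\log d$ and $\sqrt d$. We also do not know whether similar bounds hold for thresholding methods with a random start.

## Supplementary material

### S.1. Three lemmas

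Call a subspace *entrywise closed* if it is the set of all matrices fixed by some family of entry symmetries. Define *spectrally closed* in the same way. Both properties survive padding with zero rows and columns: add the sign changes of those rows and columns to the family.

**Lemma 1.** *Let $V_0\subseteq\dots\subseteq V_{2K}$, where $V_l$ is entrywise closed for even $l$ and spectrally closed for odd $l$. If the training matrices lie in $V_0$, then every $K$-reachable matrix lies in $V_{2K}$.*

*Proof.* If a symmetry fixes all inputs of a step that commutes with it, then it fixes all outputs. So entrywise steps keep the list inside $V_{2k}$, and the next spectral step keeps it inside $V_{2k+1}\subseteq V_{2k+2}$. ∎

Say that $X$ has *gap $\Lambda\ge1$ at depth $K$* if
$$\langle X,W\rangle\le f(W)\quad\text{for all $W$ that are $K$-reachable from $X$}, \tag{4}$$
and $\langle X,W^\circ\rangle\ge\Lambda f(W^\circ)$ for some $W^\circ\ne0$.

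**Lemma 2.** *In this case the training set $(X/2,+1)$, $(-X/2,-1)$ has $0<F^*\le2/\Lambda$, and $F(W,b)\ge2$ for all $K$-reachable $W$ and all $b$.*

*Proof.* Adding the two hinge terms gives
$$F(W,b)\ge f(W)+\{2-\langle X,W\rangle\}_+, \tag{5}$$
with equality at $b=0$. The right side has a positive minimum, and it is at least $2$ whenever (4) applies. At $W=2W^\circ/\langle X,W^\circ\rangle$ it is at most $2/\Lambda$. ∎

The smoothed loss $h_\alpha$ of [1] is convex and nonincreasing. It vanishes on $[1,\infty)$ and equals $(z^{\alpha+1}+\alpha)/(\alpha+1)-z$ on $[0,1]$. Use this loss and multiply both weights by $\kappa\in(0,1)$. The optimum is then at most $2\kappa/\Lambda$. By convexity and (4), reachable matrices have objective at least
$$2\min_{z\ge0}\big(\kappa z+h_\alpha(z)\big)=\frac{2\alpha}{\alpha+1}\Big(1-(1-\kappa)^{1+1/\alpha}\Big).$$
The ratio of these two bounds tends to $\Lambda$ as $\kappa\to0$.

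**Lemma 3.** *In the setting of Section 5.1, the following hold.*

*(i) $\gamma\|[M]\|_1=\sum_s\|M(s,\cdot)\|_A$ and $\tau\|[M]\|_*=\sum_t\|M(\cdot,t)\|_A$.*

*(ii) If all rows of $Y$ and all columns of $Z$ have Fourier transforms bounded by $\lambda$ in absolute value, then $\langle[Y+Z]/N,W\rangle\le\lambda f(W)$ for every matrix $W$.*

*(iii) If all rows of $\mathcal B$ are affine, then $V(\mathcal B)$ is entrywise closed. If all columns are affine, it is spectrally closed.*

*Proof.* The entry of $[M]$ at position $((\xi,\eta),(\xi',\eta'))$ is
$$N^{-1}\,\widehat{M(\xi+\xi',\cdot)}(\eta+\eta').$$
Also, $[M]$ is symmetric, and $\chi_\xi\otimes\chi_t$ is an eigenvector with eigenvalue $\widehat{M(\cdot,t)}(\xi)$. Summing absolute values gives (i). The same formulas show that $[Y]/N$ has entries bounded by $\lambda\gamma$, and that $[Z]/N$ has operator norm at most $\lambda\tau$. This gives (ii).

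For (iii), note that $g$ is supported on a coset $a+H$ exactly when
$$\hat g(\xi+\zeta)=(-1)^{a\cdot\zeta}\hat g(\xi)\qquad\text{for all }\xi\in\mathcal G,\ \zeta\in H^\perp. \tag{6}$$
The matrices $[M]$ are exactly those whose entries depend only on $(\xi+\xi',\eta+\eta')$. If the rows of $\mathcal B$ are affine, then by (6) the space $V(\mathcal B)$ is defined by equations of the forms "entry $=\pm$ entry" and "entry $=0$". Each is the fixed-point condition of an entry symmetry.

In the common eigenbasis, the matrices $[M]$ are exactly the diagonal matrices. These form the fixed space of the maps $D\mapsto SDS$, with $S$ a diagonal sign matrix. If the columns of $\mathcal B$ are affine, the additional equations are $D_{ii}=\pm D_{jj}$ or $D_{ii}=0$. For the first, swap $i$ and $j$ on both sides, and multiply columns $i,j$ by the required sign. For the second, negate row $i$. These maps are spectral symmetries. ∎

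### S.2. Proof of Theorem 1

We use the instance of Section 5.2.

*Reachable matrices.* Fix all blocks whose index has the parity of $j$. We claim that the first $j$ equations of (2) define an affine subspace of density $q^{-j}$ in the remaining blocks.

Let $z_i$ be a remaining block with $i<j$. Equation $i+1$ sets $u_i$ equal to a constant. If $i\ge1$, equation $i$ then makes $w_i$ an affine function of $v_i$. This accounts for each of the $j$ equations exactly once, which proves the claim.

Thus $\mathcal B_j$ has affine rows for odd $j$ and affine columns for even $j$. Apply Lemmas 1 and 3(iii) with $V_l=V(\mathcal B_{r-l})$. Every matrix that is $K$-reachable from (3) lies in $V(\mathcal B_1)$.

*Fourier bounds.* For $1\le j\le r$, put
$$\Delta_j=\rho_j-\rho_{j-1}=\rho_{j-1}\cdot\big(q\,\mathbf 1[u_{j-1}=u_jv_j+w_j]-1\big).$$
Fix the blocks with the parity of $j-1$. Let $\chi$ be a character of the remaining blocks, and average over those blocks. The first factor depends only on blocks before $z_j$. It is nonnegative and has mean one by the claim. The second factor depends only on $z_j$ and has mean zero. Hence $\mathbb E[\Delta_j\chi]=0$ unless $z_j$ is the *last* block on which $\chi$ is nontrivial.

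Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. The second factor equals
$$\sum_{\lambda\ne0}\psi\big(\lambda(u_{j-1}+u_jv_j+w_j)\big).$$
After multiplication by a character of $z_j$, averaging over $w_j$ leaves at most one $\lambda$. Averaging over $v_j$ then leaves exactly one value of $u_j$. Therefore $|\mathbb E[\Delta_j\chi]|\le1/q$.

*The gap.* Define
$$Y=\frac{q-1}N\sum_{j\text{ even}}\Delta_j,\qquad Z=\frac qN\Delta_1+\frac{q-1}N\sum_{j\ge3\text{ odd}}\Delta_j .$$
For a given character, at most one summand contributes to the Fourier transform of a row of $Y$ or a column of $Z$. So all these transforms are bounded by one.

On $\mathcal B_1$ we have $q\Delta_1=(q-1)\rho_1$. The sum therefore telescopes there to $Y+Z=(q-1)\rho_r/N$. For $W\in V(\mathcal B_1)$, Lemma 3(ii) gives
$$\langle X,W\rangle=\langle[Y+Z]/N,W\rangle\le f(W).$$

Now take $W^\circ=[\mathbf 1]=J\otimes I$, where $J$ is the all-ones matrix. By Lemma 3(i), $f(W^\circ)=2N$. Since $\rho_r$ has mean one, $\langle X,W^\circ\rangle=(q-1)N$. So $X$ has gap $(q-1)/2$ at depth $K$, and its size is $q^{6K+6}$.

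Let $q$ be the largest power of two not exceeding $d^{1/(6K+6)}$, and pad with zeros. Then $(q-1)/2\ge q/4\ge\Lambda$, and Lemma 2 finishes the proof. ∎

### S.3. Proofs of Theorem 2 and Corollary 1

We use the atoms of Section 5.3 with $B\ell\ge4K+6$, so that $L\ge4K+5$.

*The penalty.* Different entry cells have disjoint supports. Different spectral cells have mutually orthogonal row spaces and mutually orthogonal column spaces. By Lemma 3(i), the penalty of a combination of atoms is therefore a sum over all cells of a local norm of the coefficients.

- A singleton contributes the absolute value.
- A plane contributes the norm $\|\cdot\|_A$ of its four coefficients.
- A joint contributes the nuclear norm of its $2\times2$ coefficient matrix, in which the path atoms are on the diagonal. Indeed, $T_s\otimes P_t$ has $N$ nonzero singular values, all equal to one.

On a plane, the dual norm is the largest absolute Fourier coefficient. For values $a,a'$ on the path atoms and $\kappa$ on both side atoms, it equals
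$$\max\{2|\kappa|+|a+a'|,\ |a-a'|\}. \tag{7}$$

Let $W^\circ$ be the sum of all atoms. Each joint contributes two and every other cell contributes one, so
$$f(W^\circ)=3L+B+1\le4B\ell. \tag{8}$$

*Reachable matrices.* For $0\le l\le2K$, let $V_l$ be spanned by the side atoms and by those $e_i$ with $\min\{i,L-i\}\le l+1$. Among the $C_i$, only $C_{l+2}$ and $C_{L-l-1}$ have exactly one path atom in $V_l$. Both indices have the parity of $l$. So for even $l$ every entry cell, and for odd $l$ every spectral cell, either lies entirely in $V_l$ or contributes only its two side atoms.

Any two points of $\mathcal G$ form an affine set. Lemma 3(iii), applied block by block, shows that $V_l$ is entrywise closed for even $l$.

For odd $l$, it suffices to check each spectral cell on its own subspace. The reason is that reflections in these subspaces, applied on both sides, force a fixed matrix to be block diagonal. Planes, singletons and unused subspaces are handled as in Lemma 3(iii).

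After orthogonal changes of basis, a joint spans $\mathbb R^{2\times2}\otimes I_N$. This is the fixed space of conjugation by all $I_2\otimes O$ with $O$ orthogonal. Its side atoms span the part that is also fixed by $Q\otimes I\mapsto(-SQS)\otimes I$, where $S=\operatorname{diag}(1,-1)$. Hence $V_l$ is spectrally closed.

Put $h=2K+2$. By Lemma 1, every matrix that is $K$-reachable from an element of $V_0$ is a combination of atoms with coefficient zero on $e_h$.

*The data.* Let $\delta=1/(2B)$. Each cell assigns a value to each of its atoms.

- A singleton assigns $1$.
- The cell $C_i$ assigns $(\delta,-\delta)$ to $(e_{i-1},e_i)$ if $i\le h$, and $(-\delta,\delta)$ if $i>h$.
- A plane assigns $1/2$ to each side atom, and a joint assigns $\sqrt{1-\delta^2}$.

Every cell's assignment has dual norm at most one. For a plane this follows from (7). For a joint, the four values form an orthogonal matrix.

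Each atom receives two values. Their sum is $-2\delta$ on $e_h$, and zero on every other $e_i$ with $0<i<L$. Let $D_e$ be this sum for $e\ne e_h$, and let $D_{e_h}=0$. Set
$$X=\frac1N\sum_eD_e\,e\ \in V_0.$$

If $W=\sum_e M_e\,e$ has $M_{e_h}=0$, then $\langle X,W\rangle=\sum_eD_eM_e$ is the sum over all cells of the pairing of $M$ with that cell's assignment. It is therefore at most $f(W)$, which proves (4).

The values assigned by a singleton or a plane add up to one. Those assigned by a joint add up to $2\sqrt{1-\delta^2}\ge2-2\delta^2$. Consequently
$$\langle X,W^\circ\rangle\ge f(W^\circ)-2(B-1)\delta^2+2\delta\ge f(W^\circ)+\delta.$$
By (8), $X$ has gap $1+1/(8B^2\ell)$ at depth $K$. Its size is $BN^2\le64B\ell^2$.

*Parameters.* Let $L_0=4K+6\le10K$, so that $d\ge256L_0$. Let $\ell$ be the largest even integer not exceeding $\min\{L_0,d/(128L_0)\}$. This minimum is at least $2$, so $\ell$ is at least half of it. Let $B=\lceil L_0/\ell\rceil\le2L_0/\ell$. The size is then at most $128L_0\ell\le d$, and
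$$\frac1{8B^2\ell}\ge\frac{\ell}{32L_0^2}\ge\min\Big\{\frac1{64L_0},\frac d{8192L_0^3}\Big\}\ge10^{-7}\min\Big\{\frac1K,\frac d{K^3}\Big\}.$$
Padding and Lemma 2 prove Theorem 2.

For Corollary 1, use the same $X$. The proximal objective at $W$, minus its value at zero, is
$$\tfrac12\|W\|_F^2+f(W)-\langle X,W\rangle.$$
This is nonnegative for all $K$-reachable $W$, and negative at small positive multiples of $W^\circ$. ∎

### S.4. Proof of Theorem 3

(a) Let $R=\|W^*\|_F$. We may assume $R>0$. Let $\phi$ be the Moreau envelope of $\tau\|\cdot\|_*$ with parameter $\mu$. Its gradient is $1/\mu$-Lipschitz and is a spectral step. Moreover $0\le\tau\|\cdot\|_*-\phi\le\mu\tau^2d/2$.

Let $g(W)$ be $\gamma\|W\|_1$ plus the hinge loss minimized over $b$, restricted to the ball $\|W\|_F\le R$. Its proximal operator, as a function of its argument and the $X_i$, is an entrywise step.

By [19, Theorem 4.4], $K$ iterations of FISTA started at zero minimize $\phi+g$ to within $2R^2/(\mu(K+1)^2)$, using $K$ gradients of $\phi$. With the best $b$, the error in $F$ is at most
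$$\frac{\mu\tau^2d}2+\frac{2R^2}{\mu(K+1)^2}.$$
Take $\mu=2R/(\tau\sqrt d(K+1))$. The second inequality in (a) follows from $\tau R\le F^*$.

(b) In Section S.3, take $B=1$ and $\ell=4K+6$. Then $L=4K+5$, $d=N^2$ and $\delta=1/2$. The coefficient $D_e$ equals $3/2$ on $e_0$, $e_L$ and the side atoms, and is zero elsewhere. With $\varepsilon=1/(3L+2)$, we get
$$\langle X,W^\circ\rangle=3L+3=(1+\varepsilon)f(W^\circ).$$

To see that $W^\circ$ is an optimal direction, split $D$ among the cells in a second way. Let $\delta_i=\frac12-(3i+1)\varepsilon$, so that $\delta_0=-\delta_L=\frac12-\varepsilon$. Each singleton assigns $1+\varepsilon$. The cell $C_i$ assigns $(\delta_{i-1},-\delta_i)$ to $(e_{i-1},e_i)$, and $\frac12-\varepsilon$ to each side atom.

The two values on each atom add up to $D_e$. By (7), all dual norms are at most $1+\varepsilon$. Lemma 3(ii) now gives $\langle X,W\rangle\le(1+\varepsilon)f(W)$ for *every* $W$. By (5), $F^*=2/(1+\varepsilon)$. It is attained at $W^*=2W^\circ/(3L+3)$ and $b^*=0$, where $f(W^*)=F^*$.

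There are $3L+1$ atoms, $N\le8(L+1)$ and $\tau\sqrt d=1$. Hence
$$\tau\sqrt d\,\|W^\circ\|_F=\sqrt{N(3L+1)}\le2(3L+2)=2f(W^\circ).$$
By Lemma 2, every $K$-reachable matrix has error at least
$$2-F^*=\varepsilon F^*\ge\frac{\tau\sqrt d\,\|W^*\|_F}{24K+34}\ge\frac{\tau\sqrt d\,\|W^*\|_F}{34(K+1)}.\qquad∎$$

### S.5. Proof of Theorem 4

For a subspace $V$, let $\mathrm{cl}_1V$ be the fixed space of the group of entry symmetries that fix $V$ pointwise. Define $\mathrm{cl}_*V$ in the same way with spectral symmetries.

If the current list spans $V$, one step can append a basis of the corresponding closure. To define the step, send each symmetric image of the list to the same image of the basis, and send all other lists to zero. This is well defined, because the stabilizer of the list fixes the basis. Thus, with
$$E_0=\mathrm{cl}_1\operatorname{span}\{X_i\},\qquad E_{k+1}=\mathrm{cl}_1\mathrm{cl}_*E_k,$$
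every element of $E_k$ is $k$-reachable.

Let $\mathcal A_k\subseteq\mathbb C^{2d\times2d}$ be the unital $*$-algebra generated by the matrices $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ with $M\in E_k$. The symmetry $M\mapsto UMV^T$ fixes $E_k$ pointwise exactly when $U\oplus V$ commutes with $\mathcal A_k$. So $\mathcal A_k$ determines $\mathrm{cl}_*E_k$.

We now bound the length of this chain of algebras, as in [13]. A unital $*$-subalgebra is isomorphic to a direct sum of full matrix algebras, of sizes $n_i$ say. Give it the potential $\sum_i(2n_i-1)$, which lies between $1$ and $4d-1$.

A larger algebra has sizes $n'_j=\sum_im_{ij}n_i$, where the matrix $(m_{ij})$ of multiplicities has no zero row or column. Hence
$$\sum_j(2n_j'-1)\ge\sum_{i,j}m_{ij}(2n_i-1)\ge\sum_i(2n_i-1).$$
Equality throughout forces $(m_{ij})$ to be a permutation matrix, and then the two algebras coincide. Therefore $\mathcal A_k=\mathcal A_{k+1}$ for some $k\le4d-2$.

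For this $k$ we have $\mathrm{cl}_*E_{k+1}=\mathrm{cl}_*E_k\subseteq E_{k+1}$, so $E_{k+1}$ is closed in both senses. The orthogonal projection onto it is an average of entry symmetries, and also an average of spectral symmetries. It thus increases neither norm. It preserves every $\langle X_i,W\rangle$, since $X_i\in E_{k+1}$. It therefore maps a minimizer of (1) to a minimizer in $E_{k+1}$. ∎
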